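# COLLAPSE THAT TRAINING CANNOT UNDO: FUNCTIONAL ORDER AND THE TWO INTRINSIC DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Intrinsic dimension is measured by training a network through a frozen random linear map, a *chart*. It is explained by computing when the chart contains a solution. We prove that these two thresholds differ, and that the number of generated factors an operation multiplies decides by how much. Consider a product of $q$ generated $n\times n$ matrices fitted to a low-rank target, a loss with no spurious local minima in weight space. A zero-centred Gaussian chart first contains a solution at $(c+o(1))\,n^{1+1/q}$ coordinates, with $c$ explicit. Gradient flow, given unlimited time and any polynomially bounded latent scale, first finds one at $\Theta(n^{1+2/(q+2)})$. The exponents agree for two factors and separate from three on. The chart acts as a weight decay, under which the first direction learned holds the others near zero. The same mechanism gives a dichotomy for smooth nonlinear hosts whose curvature spectrum decays as $i^{-\alpha}$. An operation with $q\ge3$ factors escapes collapse if $q<2+2\alpha$ and stays collapsed forever if $q>2+2\alpha$. In the second case, a task that needs a bounded number of coordinates can be measured at more than half the size of the rest of the network.

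## 1 INTRODUCTION

Multiply three $n\times n$ matrices and fit the product to a matrix of rank two. Every local minimum of this loss is global. Now generate each factor from $d$ coordinates through a frozen Gaussian *chart*. Once $d$ is of order $n^{4/3}$, the chart contains a good fit. Gradient flow in those coordinates does not find it. Until $d$ is of order $n^{7/5}$ it does no better than the best rank-one fit, however long it runs, and whether its latent vectors start tiny or large.

The example separates two quantities that are usually identified. Li et al. (2018) measure intrinsic dimension as the smallest chart in which training succeeds. Larsen et al. (2022) and Cheng et al. (2026) compute the smallest chart that meets a sublevel set, and both note that training might need more.

Anonymous (2026) supply a candidate reason. If the chart is centred at zero and an operation of the *host* network multiplies $q$ generated tensors, its gradient vanishes like the $(q-1)$-th power of the latent scale. They call this *collapse* and its exponent the *functional order*. They call the uneven curvature seen through the chart *distortion*. Their theorems limit how quickly a collapsed operation can leave the origin, and leave open whether the order changes either threshold. A slow start alone would not, since it could be waited out.

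We show that the order changes both. A random chart cannot supply a useful weight direction without also supplying noise in all the others. This noise costs loss, so the latent gradient contains a pull toward zero, at some rate $\lambda$. The same noise is the only seed a collapsed operation has. A seed of size $a$ receives a gradient of size $a^{q-1}$ and is pulled back with force $\lambda a$. One therefore expects it to grow exactly when
$$a^{q-2}\gg\lambda.\tag{1}$$
Our theorems establish this criterion in both directions, from initialization to infinite time. They concern Gaussian charts and gradient flow, and make no claim about structured charts or adaptive optimizers. Our contributions are:

- **We prove that functional order sets the exponent of intrinsic dimension.** For matrix products we find the threshold at which solutions exist, with its constant. Higher order lowers it.
- **We determine the threshold at which training succeeds.** It matches the first up to a constant at order one and exceeds it by a power of the width at every higher order.
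- **We prove that distortion decides whether collapse is permanent.** For spectral decay $i^{-\alpha}$ the critical order is $1+2\alpha$. Above it, the two thresholds can differ by a factor proportional to the parameter count.

## 2 RELATED WORK

**Low-dimensional training subspaces.** Random subspaces are used to compare tasks and to study fine-tuning (Li et al., 2018; Aghajanyan et al., 2021). Their theory describes intersection. It includes Gaussian-width bounds (Larsen et al., 2022), sharp transitions for convex cones (Amelunxen et al., 2014) and a predictor for quadratic losses (Cheng et al., 2026). Fort & Scherlis (2019) observe that a random subspace can look convex when the ambient loss is not. Projection pursuit has a theory of what exists (Montanari & Zhou, 2022) and of what Lipschitz algorithms reach (Huang et al., 2026), for coordinatewise objectives in the proportional regime. We know of no earlier proof that the two thresholds of a neural host have different exponents.

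**Sketching and weight decay.** For quadratic losses, a random subspace acts as a ridge penalty (LeJeune et al., 2024; Cheng et al., 2026). Explicit weight decay on a matrix product gives a Schatten quasi-norm (Dai et al., 2021) and creates low-rank local minima from depth three (Wang & Jacot, 2023; Chen et al., 2025). Our trapping region is a relative of Wang and Jacot's absorbing sets of nearly balanced, nearly low-rank weights. In our setting there is no penalty. The decay has to be derived uniformly over the chart, along a nonconvex trajectory that depends on the chart.

**Factorized optimization.** Unconstrained matrix products have no spurious local minima (Laurent & von Brecht, 2018). We use their conservation law (Arora et al., 2018) and ideas from work on layer alignment (Ji & Telgarsky, 2019) and incremental learning (Li et al., 2021; Jacot et al., 2021). Our analysis of the first phase of training passes to an infinite-width limit in the manner of Chizat et al. (2022).

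## 3 THEORY

We define the two thresholds (Section 3.1), determine both for matrix products (Sections 3.2 and 3.3), and then treat nonlinear hosts (Section 3.4). Appendix A contains all proofs.

### 3.1 TWO THRESHOLDS

A Gaussian chart is a linear map from $\mathbb R^d$ into weight space with independent $N(0,1/d)$ entries. Its image is a uniformly random subspace. The generated weights are added to a *base point*, which is zero unless stated otherwise.

**Definition 1 (Geometric and trained dimension).** Fix a target loss $\tau$. The *geometric dimension* $d_{\rm geo}$ is the least $d$ for which $\inf_z\mathcal L(z)<\tau$ with probability at least $1/2$. The *trained dimension* $d_{\rm tr}$ is the least $d$ for which the flow $\dot z=-\nabla_z\mathcal L$ has $\lim_{t\to\infty}\mathcal L(z(t))<\tau$ with probability at least $1/2$.

The *product host* of order $q-1$ is
$$X=W_1\cdots W_q,\qquad W_\ell=A_\ell z_\ell\in\mathbb R^{n\times n},\qquad \mathcal L=\tfrac12\|X-M\|_F^2,$$
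with an independent Gaussian chart $A_\ell$ for each factor. This is the population loss of a deep linear network on white inputs. For $q=2$ it is also the loss of a query–key score regressed on independent white tokens.

The target has singular value decomposition $M=\sum_{j\le k}m_ju_jv_j^\top$. Its rank $k\ge2$ and singular values $1=m_1>m_2\ge\dots\ge m_k>0$ stay fixed as $n\to\infty$. The best rank-one fit has loss $\tau_1=\frac12\sum_{j\ge2}m_j^2$. Three ratios govern the problem:
$$\delta=\sqrt{n/d},\qquad \nu=n\delta^{2q},\qquad \zeta=\frac{\delta^{q-2}}{\nu}=\Big(\frac{d}{n^{1+2/(q+2)}}\Big)^{(q+2)/2}.\tag{2}$$
At unit latent norm, $\delta$ is the scale of the noise in one factor in operator norm, and $\nu$ is the squared Frobenius norm of the noise in the product. The ratio $\zeta$ compares the two sides of (1).

### 3.2 GEOMETRY: THE ORDER SETS THE EXPONENT

The cost of the chart is a Schatten penalty. Define
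$$\Phi(\nu)=\frac12\min_{t\in[0,\infty)^k}\Big\{\sum_j(t_j-m_j)^2+\nu\Big(\sum_jt_j^{2/q}\Big)^q\Big\}.\tag{3}$$
This function is continuous and increases strictly from $0$ to $\frac12\|M\|_F^2$.

**Theorem 1 (Geometric dimension).** Let $q\ge2$. If $\nu\to\nu_0\in(0,\infty)$, then $\inf_z\mathcal L\to\Phi(\nu_0)$ in probability. Hence for $0<\tau<\frac12\|M\|_F^2$,
$$d_{\rm geo}=(1+o(1))\,\big(\Phi^{-1}(\tau)\big)^{-1/q}\;n^{1+1/q}.$$

A product suppresses the chart's noise more than its signal. Two ways of removing collapse give up this advantage.

**Corollary 1 (Order zero).** If $X$ is generated as a single matrix, or if each factor's base point has independent $N(0,1/n)$ entries, then $d_{\rm geo}=\Theta(n^2)$.

### 3.3 DYNAMICS: A SECOND EXPONENT

Start the latent vectors independently and uniformly on the sphere of radius $\varepsilon$, where $0<\varepsilon\le n^{O(1)}$ is otherwise arbitrary. The standard initialization scale corresponds to $\varepsilon=1/\delta$.

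**Theorem 2 (Trained dimension).** Let $q\ge2$ and $0<\tau<\tau_1$. Then
$$d_{\rm tr}=\Theta\big(n^{1+2/(q+2)}\big),$$
with constants that do not depend on $\varepsilon$. More precisely, there are $c,C>0$ such that the following hold with probability tending to one.

(a) If $q\ge3$ and $d\le c\,n^{1+2/(q+2)}$, then $\mathcal L(z(t))\ge\tau_1-o(1)$ for all $t\ge0$.

(b) If $d=\lceil C\,n^{1+2/(q+2)}\rceil$, then $\lim_t\mathcal L(z(t))<\tau$.

| Functional order $q-1$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Exponent of $d_{\rm geo}$ | 2 | 3/2 | 4/3 | 5/4 | 6/5 |
| Exponent of $d_{\rm tr}$ | 2 | 3/2 | 7/5 | 4/3 | 9/7 |

Table 1: **Width exponents of the two thresholds.** The problem of order zero is convex.

Between the thresholds, when $\nu\to0$, the flow converges to a nonzero stationary point with positive semidefinite Hessian (Appendix A.6). The obstacle is specific to training inside the chart. The proof of Theorem 1 reaches $d_{\rm geo}$ by choosing a factorization in weight space and projecting it onto the chart.

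### 3.4 DISTORTION DECIDES WHETHER COLLAPSE IS PERMANENT

In a product, the first direction learned creates the decay that holds back the second. In a general host, the rest of the network can play that part.

Split the weights into a *trunk* $w\in\mathbb R^P$ and an *operation* $v\in\mathbb R^m$, with $m$ fixed and $P$ large. Pad $w$ with zeros to an element of $\ell^2$, and let
$$\mathcal L(w,v)=F(Dw,v),\qquad D=\operatorname{diag}(D_i),\qquad D_i^2\asymp i^{-\alpha},\quad\alpha>1.$$
Here $F:\ell^2\times\mathbb R^m\to\mathbb R$ is smooth, with derivatives bounded on bounded sets. It need not be convex. We use three hypotheses.

- **(H1) Order $q-1$.** For every $y$, the function $F(y,v)-F(y,0)$ vanishes to order $q\ge3$ at $v=0$.
- **(H2) The trunk trains.** Gradient flow of $w\mapsto F(Dw,0)$ in $\ell^2$, started at zero, converges to some $w_\star\ne0$. At $y_\star=Dw_\star$ we have $\nabla_y^2F(y_\star,0)\succeq cI$ for some $c>0$.
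- **(H3) Non-cancellation.** The Taylor term of degree $q$ of $F(y_\star,\cdot)$, written $-T(v)$, is nonzero and has degree at most one in each coordinate.

Under (H2), the trunk's Hessian at its solution has eigenvalues of order $i^{-\alpha}$. Its loss there is $L_\star=F(y_\star,0)$. The degree condition in (H3) holds for products of distinct tensors. Note that $q$ counts only the operation's own factors, and not those of the trunk.

Generate $(w,v)$ from one shared Gaussian chart. Start from any deterministic latent vector of norm at most one.

**Theorem 3 (Critical order).** Assume (H1) and (H2). The following hold with probability tending to one as $d\to\infty$, uniformly in $P\ge2d$.

(a) If $q>2+2\alpha$, then $\sup_{t\ge0}|v(t)|\le d^{-1/2}\log^2d$ and $\inf_t\mathcal L\ge L_\star-o(1)$.

(b) If $q<2+2\alpha$ and (H3) holds, then $\inf_t\mathcal L\le L_\star-\eta_0$, for a constant $\eta_0>0$ independent of $d$ and $P$.

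This is (1) with $a=d^{-1/2}$ and $\lambda=d^{-\alpha}$. Above the critical order, enlarging the chart shrinks the growth rate of the seed faster than it weakens the decay.

**Corollary 2 (A gap proportional to the parameter count).** In case (a), let $\inf\mathcal L<\tau<L_\star$, with the infimum taken over $\ell^2\times\mathbb R^m$. There is $d_0$ independent of $P$ such that, for every $d_0\le d\le P/2$, with probability at least $0.99$ the chart contains a solution and training never finds one. For example, take
$$\mathcal L=\frac12\sum_{i\le P}i^{-5/4}(w_i-\mathbf 1_{i=1})^2+\frac12(v_1v_2v_3v_4v_5-1)^2\tag{4}$$
with $\tau$ small and $P$ large. Then $d_{\rm geo}=O(1)$ and $d_{\rm tr}>P/2$. Moving the base point of $v$ to $(\frac12,\dots,\frac12)$ gives $d_{\rm tr}=O(1)$.

## 4 CONCLUSION

Functional order affects intrinsic dimension in two ways. Multiplying generated factors filters the chart's noise, so solutions appear in smaller charts. The remaining noise acts as weight decay, and from three factors on it can prevent training from reaching those solutions. A measured threshold may therefore record the budget at which a collapsed operation first escapes, far above the budget at which the task becomes solvable. Whether the same exponents hold for structured charts and for Adam remains open.

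## A PROOFS

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\sigma_i$ for singular values. Matrix error terms are in operator norm. "With high probability" means with probability tending to one. Differential inequalities for norms and singular values hold almost everywhere.

In Appendices A.1 to A.6, constants depend only on $q$ and the $m_j$ unless indicated. We put $W_{<\ell}=W_1\cdots W_{\ell-1}$ and $W_{>\ell}=W_{\ell+1}\cdots W_q$, and define the imbalance
$$\Delta=\max_\ell\|W_\ell^\top W_\ell-W_{\ell+1}W_{\ell+1}^\top\|.$$
If all $\|W_\ell\|\le a$, exchanging adjacent Gram matrices one at a time gives
$$XX^\top=(W_1W_1^\top)^q+O(\Delta a^{2q-2}),\qquad W_{<\ell}^\top W_{<\ell}=(W_\ell W_\ell^\top)^{\ell-1}+O(\Delta a^{2\ell-4}),\tag{5}$$
and symmetrically for $W_{>\ell}$.

### A.1 THE CHART AS WEIGHT DECAY

**Lemma 1 (Uniform estimates).** Let $d/n\to\infty$ and $d/n^2\to0$. With high probability the following hold for every $\ell$.

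(a) $\|A_\ell z\|_F=(1+o(1))\sqrt n\,\delta|z|$ for all $z$. For all $r\le d/n$ and all $Y,Y'$ of rank at most $r$,
$$|\langle A_\ell^\top Y,A_\ell^\top Y'\rangle-\langle Y,Y'\rangle|\le C\delta\sqrt r\,\|Y\|_F\|Y'\|_F.$$

(b) For all unit latent vectors and every product $Z$ of $j$ consecutive factors,
$$\sum_i\min\{\sigma_i(Z),(3\delta)^j\}^2\ge(1-o(1))\,n\delta^{2j}.$$

(c) For all unit latent vectors and all $Q$ with $\operatorname{rank}(I-Q)\le d/n$ and $\|I-Q\|\le2$, the matrix $Y=W_{<\ell}^\top QXW_{>\ell}^\top$ satisfies
$$|A_\ell^\top Y-\langle W_\ell,Y\rangle z_\ell|\le C\sqrt{\log n}\,\|Y\|_F+n^{-2q}.$$

*Proof.* (a) The first claim is the standard bound on the extreme singular values of an $n^2\times d$ Gaussian matrix.

The matrices of rank at most $r$ and unit Frobenius norm have a $\frac1{10}$-net of size $e^{O(nr)}$ (Candès & Plan, 2011). Bernstein's inequality gives the second claim on pairs of net points, with failure probability $e^{-nr}$. A difference of two rank-$r$ matrices is a sum of two orthogonal matrices of rank at most $r$. The supremum over all pairs is therefore at most twice the maximum over the net.

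(b) For fixed unit latent vectors, the matrices $V_\ell=W_\ell/\delta$ have independent $N(0,1/n)$ entries. Fix $\eta>0$. With high probability, each of the $j$ matrices has norm at most $3$ and their product has squared Frobenius norm at least $(1-\eta)n$. Call such tuples good.

By Gaussian concentration, the tuple is within Frobenius distance $\eta\sqrt n$ of a good one, except with probability $e^{-\eta^2n^2/2}$. An $\eta$-net of the latent spheres has $e^{o(n^2)}$ points. So by (a), for all unit latent vectors simultaneously, each $V_\ell$ is within $3\eta\sqrt n$ of the corresponding member of a good tuple.

Such a difference is a matrix of rank at most $\eta n$ plus a matrix of norm at most $3\sqrt\eta$. Thus $Z/\delta^j$ differs from a good product by rank at most $q\eta n$ and norm $O(\sqrt\eta)$. Weyl's inequalities give the claim with the factor $1-O(\sqrt\eta)$. Let $\eta\to0$.

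(c) Fix the latent vectors and $Q$. The restriction of $A_\ell$ to $z_\ell^\perp$ is independent of $Y$. Given $Y$, the vector to be bounded is therefore Gaussian on $z_\ell^\perp$, with variance $\|Y\|_F^2/d$ per coordinate. Its norm exceeds $C\sqrt{\log n}\,\|Y\|_F$ with probability at most $n^{-C^2d/4}$.

The latent vectors and $Q$ are described by $O(d)$ bounded parameters. On the event in (a), both sides are $n^{O(1)}$-Lipschitz in these parameters. A union bound over a net of size $n^{O(d)}$ finishes the proof. ∎

We work on this event from now on. Suppose the latent vectors have a common norm $\rho$. Part (a) gives
$$\sum_{i\le r}\sigma_i(W_\ell)^2\le(1+C\delta\sqrt r)\rho^2\quad(r\le d/n),\qquad \|A_\ell z\|\le2|z|.\tag{6}$$
For $r=o(n)$ and $Z$ as above, part (b) gives
$$\sum_{i>r}\sigma_i(X)^2\ge(1-o(1))\,\nu\rho^{2q},\qquad \sigma_r(Z)\ge\tfrac12(\delta\rho)^j.\tag{7}$$

Along the flow, $\frac{d}{dt}|z_\ell|^2=2\langle M-X,X\rangle$ for every $\ell$. The latent vectors thus keep a common norm $\rho(t)$. It is bounded, by (7) and the decrease of the loss.

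For $Q$ as in (c), put
$$X^\circ=QX,\quad R=M-X+X^\circ,\quad Y_\ell=W_{<\ell}^\top RW_{>\ell}^\top,\quad Y_\ell^\circ=W_{<\ell}^\top X^\circ W_{>\ell}^\top.$$
The flow is $\dot z_\ell=A_\ell^\top(Y_\ell-Y_\ell^\circ)$. By (c) and homogeneity,
$$\dot z_\ell=A_\ell^\top Y_\ell-\frac{\langle X,X^\circ\rangle}{\rho^2}z_\ell+O\big(\sqrt{\log n}\,\|Y_\ell^\circ\|_F+(\delta\rho)^{2q-1}\big).\tag{8}$$
The middle term is the weight decay. When $R$ has bounded rank, (a) gives $A_\ell A_\ell^\top Y_\ell=Y_\ell+O(\delta\|Y_\ell\|)$. We also have the exact identity
$$W_\ell^\top Y_\ell=Y_{\ell+1}W_{\ell+1}^\top.\tag{9}$$

### A.2 PROOF OF THEOREM 1 AND COROLLARY 1

*Lower bound.* We may rescale the latent vectors to a common norm $\rho$ without changing $X$. Put $t_j=\sigma_j(X)$. Horn's product inequality, the arithmetic–geometric mean inequality and (6) give
$$\sum_{j\le k}t_j^{2/q}\le\sum_{j\le k}\prod_\ell\sigma_j(W_\ell)^{2/q}\le\frac1q\sum_\ell\sum_{j\le k}\sigma_j(W_\ell)^2\le(1+o(1))\rho^2.$$
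Mirsky's inequality and (7) give
$$2\mathcal L\ge\sum_{j\le k}(t_j-m_j)^2+(1-o(1))\nu\rho^{2q}.$$
Hence $\mathcal L\ge\Phi(\nu_0)-o(1)$.

*Upper bound.* Let $t$ attain (3) at $\nu_0$, and put $\rho^2=\sum_jt_j^{2/q}$. Write $\sum_jt_ju_jv_j^\top=P_1\cdots P_q$, where each $P_\ell$ has singular values $t_j^{1/q}$. Set $z_\ell=A_\ell^\top P_\ell$, so that $|z_\ell|\to\rho$.

Gaussian conditioning on $z_\ell$ gives $W_\ell=(1+o(1))P_\ell+\Xi_\ell$, where $\Xi_\ell$ has independent $N(0,|z_\ell|^2/d)$ entries. Expand the product. Every mixed term has rank at most $k$ and norm $O(\delta)$. The term $\Xi_1\cdots\Xi_q$ has norm $o(1)$ and squared Frobenius norm $\nu_0\rho^{2q}+o(1)$. Thus $\mathcal L\to\Phi(\nu_0)$. Charts of increasing dimension can be nested, which gives the formula for $d_{\rm geo}$.

*Corollary 1.* For a single generated matrix, the least loss is $\frac12\|M\|_F^2(1-d/n^2+o(1))$.

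With a Gaussian base point, each factor lies in a zero-centred Gaussian chart of dimension $d+1$, with one coordinate fixed at $\sqrt{(d+1)/n}$. If $d=o(n^2)$, Lemma 1(b) and nesting give $\|X\|_F^2\ge(1-o(1))n$ throughout the chart. At $d=n^2$ the chart is all of weight space. ∎

### A.3 THE LEADING DIRECTION ESCAPES FIRST

Write $u=u_1$, $v=v_1$ and $S=u^\top Xv$. When $S>0$, define
$$s=S^{1/q},\quad x=Xv/S,\quad y=X^\top u/S,\quad \varphi=|x-u|+|y-v|,\quad b=\max_\ell\sigma_2(W_\ell).$$

**Lemma 2 (Entry).** Let $q\ge3$, and let $\nu$ and $\zeta$ be bounded. For each $\theta_0>0$ there is $C_1$, depending only on $\theta_0$, $q$ and the $m_j$, with the following property. With high probability there are a time $t_1$ and a number $w_1>0$ such that, at time $t_1$,
$$S>0,\quad b\le w_1,\quad \Delta\le w_1^2,\quad w_1\le\theta_0s,\quad\varphi\le\theta_0,\quad s\le C_1\delta\zeta^{1/q}.$$

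*Proof. Step 1: removing the scale.* Use (8) with $Q=I$. Put
$$\lambda=\|X\|_F^2/\rho^2,\quad \Lambda=\int_0^t\lambda,\quad \omega=\delta\varepsilon e^{-\Lambda},\quad V_\ell=W_\ell/\omega.$$
Change time by $d\tilde t=\omega^{q-2}dt$, and let a prime denote $d/d\tilde t$. We work while $\tilde t$ and all $\|V_\ell\|$ are at most a constant $K$. The constants in this step depend on $K$.

The equation for $\rho^2$ gives $((\delta\rho/\omega)^2)'=2\delta^2\langle M,X\rangle/\omega^q=O(\delta^2)$. Hence $\delta\rho=(1+o(1))\omega$. By (7) and the bound on the $V_\ell$, we have $\lambda\asymp n\delta^2\omega^{2q-2}$. So $\Lambda'\asymp n\delta^2\omega^q$, and
$$(\omega^{-q})'\asymp n\delta^2=\frac1{\zeta\delta^q}.$$
This has three consequences. Bounded values of $\tilde t$ are reached in finite time. At any fixed $\tilde t>0$ we have $\omega\lesssim\delta\zeta^{1/q}$. Finally, $\Lambda\lesssim\log(2+\varepsilon^q/\zeta)=O(\log n)$.

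Since $\|Y_\ell^\circ\|_F\lesssim\sqrt n\,\omega^{2q-1}$, applying $A_\ell$ to (8) gives
$$V_\ell'=V_{<\ell}^\top MV_{>\ell}^\top+O\Big(\delta+\Lambda'\frac{\sqrt{\log n}}{\sqrt n\,\delta^2}\Big).\tag{10}$$
Bounded $\zeta$ implies $d\lesssim n^{7/5}$, so $(\sqrt n\,\delta^2)^{-1}\lesssim n^{-1/10}$. The integrated error is therefore $o(1)$. By Grönwall's inequality, it suffices to study (10) without its error term. That flow conserves $V_\ell^\top V_\ell-V_{\ell+1}V_{\ell+1}^\top$. It starts from independent matrices with $N(0,1/n)$ entries, of norm at most $3$.

*Step 2: the singular directions decouple.* A *word* is a product of the $V_\ell(0)$ and their transposes that respects the layer indices. Normalized traces of words converge in probability (Voiculescu, 1991).

The law of $V_1(0)$ is invariant under left rotations, and that of $V_q(0)$ under right rotations. For each word $B$ between the appropriate end layers, it follows that $u_i^\top Bu_j$ and $v_i^\top Bv_j$ equal $\mathbf 1_{i=j}\operatorname{tr}B/n+o(1)$, and that $u_i^\top Bv_j=o(1)$.

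Consider the vectors obtained by applying words to the $u_j$ and $v_j$. Their Gram matrix converges entrywise to that of $k$ identical, mutually orthogonal families. These families span a Hilbert space on which the $V_\ell(0)$ act with norm at most $3$. On that space the flow is a direct sum of $k$ copies of the flow for the target $uv^\top$, run at speeds $m_1,\dots,m_k$.

A fixed number of Euler steps adds to $V_\ell(0)$ a finite combination of outer products of word vectors. The coefficients are polynomials in Gram entries. So the Frobenius norms of these increments converge, as do $|V_1^\top u_j|$, $|V_qv_j|$ and $H=u^\top V_1\cdots V_qv$. The error of Euler's method is uniform in the dimension on sets bounded in operator norm. Hence, on each compact interval where the limit flow exists, the finite flow stays bounded and these last three quantities converge.

*Step 3: one copy blows up.* In the limit flow for $uv^\top$, put $J=|V_1^\top u|^2+9q$. The matrix $(I-uu^\top)V_1$ is constant, so the conservation law gives $\|V_\ell\|^2\le J$ for all $\ell$. Each $\nabla_{V_\ell}H$ has rank one and inner product $H$ with $V_\ell$. Therefore
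$$J'=2H,\qquad H'=\sum_\ell\|\nabla_{V_\ell}H\|_F^2\ge qH^2/J.$$
Initially $H=0$ and $H'\ge|V_2\cdots V_qv|^2=1$. So $H$ becomes positive, and $HJ^{-q/2}$ is nondecreasing. Since $q>2$, both $J$ and $H$ diverge at a finite time $\tilde t_\star$, with $J\lesssim H^{2/q}$ near that time.

*Step 4: stopping.* Stop at a fixed time slightly before $\tilde t_\star$, so that $H$ is as large as we wish. The other copies have run for a time at most $m_2\tilde t_\star<\tilde t_\star$. Thus, in the finite flow, $\|(I-uu^\top)V_1\|$ and $\|V_q(I-vv^\top)\|$ are bounded independently of the stopping time.

The conservation law then gives $\sigma_2(V_\ell)\lesssim1$ and $\|V_\ell\|\lesssim H^{1/q}$. Consequently $\varphi\lesssim H^{-1/q}$. Since $s=\omega H^{1/q}$, the lemma holds with $w_1$ a constant multiple of $\omega$. ∎

### A.4 THE TRAP

**Lemma 3 (Permanent collapse).** Let $q\ge3$, and let $\nu$ and $\zeta$ be bounded. There is $c>0$ such that the following hold with high probability.

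(a) If $\zeta\le c$, then $\sigma_2(X(t))\lesssim\delta^q$ for all $t\ge t_1$.

(b) If $\nu\to0$, the loss eventually falls below $\frac12\|M\|_F^2$.

*Proof.* We choose a small constant $\eta$, then $\theta_0$, then $c$. Start at $t_1$ and work while
$$b<\eta s,\quad\Delta<\eta s^2,\quad\varphi<\sqrt\eta,\quad0<S<2,\quad b<1/\log n.\tag{11}$$

*Step 1: splitting off the learned direction.* If $f^\top Wg=S$, bounding $2\times2$ minors gives
$$\|W-Wgf^\top W/S\|\le\sigma_1(W)\sigma_2(W)|f||g|/S.\tag{12}$$
Let $a=\max_\ell\|W_\ell\|\ge s$, and put
$$X^\circ=(I-xu^\top)X=X-Sxy^\top.$$
By (5), $\|X\|=a^q(1+O(\eta))$. By (12) and Horn's inequality, $\|X^\circ\|\le(ab)^q/S\le\eta a^q$. Since $|x||y|=1+O(\varphi^2)$, it follows that $a=s(1+O(\eta))$.

Put $f_\ell=(W_1\cdots W_\ell)^\top u$ and $g_\ell=W_{>\ell}v$. As $\langle f_\ell,g_\ell\rangle=S$, their norms are $s^\ell(1+O(\eta))$ and $s^{q-\ell}(1+O(\eta))$.

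Let $N_\ell=W_\ell-g_{\ell-1}f_\ell^\top/S$. By (12), $\|N_\ell\|\lesssim b$. Also $f_{\ell-1}^\top N_\ell=0$ and $N_\ell g_\ell=0$, so nonempty products split exactly:
$$W_{<\ell}=xf_{\ell-1}^\top+N_{<\ell},\qquad W_{>\ell}=g_\ell y^\top+N_{>\ell},\qquad X^\circ=N_1\cdots N_q.\tag{13}$$

*Step 2: differential inequalities.* Define
$$\lambda=\|X^\circ\|_F^2/\rho^2,\qquad p=s^{q-1}(|1-S|+\varphi),\qquad E=b^{q-1}\big(1+\sqrt{n\log n}\;b^q\big).$$
By (6) and (7), we have $s\le2\rho$, $\delta\rho\le2b$ and $\lambda\gtrsim\nu s^{2q-2}$.

The residual $R=M-Sxy^\top$ satisfies
$$|Ry|+|R^\top x|\lesssim|1-S|+\varphi.$$
Each of $u^\top Ry$, $x^\top Rv$ and $x^\top Ry$ equals $1-S+O(\varphi^2)$. By (13), up to errors $O(\eta p+b^{q-1})$,
$$Y_1=Ry\,g_1^\top,\qquad Y_q=f_{q-1}x^\top R,\qquad Y_\ell=(x^\top Ry)f_{\ell-1}g_\ell^\top\quad(1<\ell<q).$$
In particular $\|Y_\ell\|\lesssim p+E$. Equation (13) also gives
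$$\|Y_\ell^\circ\|_F\lesssim\sqrt n\,b^{2q-1}+s^{q-1}b^q,\qquad\langle X,X^\circ\rangle=\lambda\rho^2+O(Sb^q).$$
Thus (8) becomes
$$\dot W_\ell+\lambda W_\ell=Y_\ell+O(\delta p+E).\tag{14}$$
Summing over the factors gives
$$\dot X+q\lambda X=s^{2q-2}\big[Ryy^\top+xx^\top R+(q-2)(x^\top Ry)xy^\top\big]+O\big(s^{q-1}(\eta p+E)\big).$$

Now $\dot S=u^\top\dot Xv$ and $\dot x=(I-xu^\top)\dot Xv/S$. The matrix $I-xu^\top$ annihilates $x$, and
$$(I-xu^\top)Ry=(M-uv^\top)(y-v)-(x-u).$$
The symmetric formulas hold for $y$. Therefore
$$\dot s+\lambda s=s^{q-1}(1-S)+O(\sqrt\eta\,p+E),\tag{15}$$
$$\dot\varphi\le-(1-m_2)s^{q-2}\varphi+C(\eta p+E)/s.\tag{16}$$

We also claim that
$$\dot\Delta+2\lambda\Delta\le Cs(\delta p+E),\qquad \dot b+\lambda b\le C(\Delta/s^2+\delta)p+CE.\tag{17}$$
The first inequality follows from (9) and (14).

For the second, the derivative of $\sigma_2(W_\ell)$ in the direction $Y_\ell$ is at most the norm of $Y_\ell$ after the top left and right singular vectors of $W_\ell$ are projected out. By (5) and the Davis–Kahan theorem, these vectors are within $O(\Delta/s^2)$, up to sign, of the top right singular vector of $W_{<\ell}$ and the top left singular vector of $W_{>\ell}$. Projecting out the latter pair leaves norm at most
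$$\sigma_2(W_{<\ell})\,\|R\|\,\sigma_2(W_{>\ell})\lesssim b^{q-1}.$$
For $\ell=1$ or $\ell=q$, one projection gives the same bound. This proves (17).

*Step 3: barriers.* Define
$$U=e^{-\varphi}\min\Big\{\frac s{1+s},\frac1{2s}\Big\}\asymp s,\qquad \mu=\lambda s+\frac ps,\qquad w=w_1e^{-\int_{t_1}^t\lambda},\qquad\theta=\frac wU.$$
Initially $\theta\lesssim\theta_0$. Suppose, in addition to (11), that $\theta<2\theta(t_1)$ and
$$E<(\theta^{3/2}+\delta)\min\{\mu s,\;s^{q-1}\}.\tag{18}$$

Let $\chi=\partial\log U/\partial\log s$. It equals $1/(1+s)$ for $s<1$ and $-1$ for $s>1$. In both cases $\chi(1-S)\ge|1-S|/2$ and $1-\chi\ge s/2$. By (15), (16) and (18), there is $c_0>0$ such that
$$\dot U+\lambda U\ge c_0\mu U,\qquad\text{and hence}\qquad\dot\theta\le-c_0\mu\theta.$$

Put $B_1=(\theta^{3/2}+\delta)U^2$ and $B_2=(2-\sqrt\theta)w+\delta U$. Differentiating gives
$$\dot B_1+2\lambda B_1\ge\tfrac12c_0\mu(\theta^{3/2}+\delta)U^2,\qquad \dot B_2+\lambda B_2\ge\tfrac12c_0\mu(\theta^{3/2}+\delta)U.$$
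At $t_1$ we have $\Delta\le B_1$ and $b\le B_2$. Compare with (17), using (18) and $p\le\mu s$. The first inequality gives $\Delta\lesssim B_1$. Substituting this into the second gives $b\lesssim B_2$. So
$$\Delta\lesssim(\theta^{3/2}+\delta)s^2,\qquad b\lesssim w+\delta s\asymp(\theta+\delta)s,\tag{19}$$
with constants independent of $\theta_0$.

For small $\theta_0$, these bounds keep the conditions on $b$ and $\Delta$ in (11) away from equality. By (16), $\varphi$ decreases near $\varphi=\sqrt\eta$. By (15), $s$ decreases near $S=2$. Finally, $U\ge w/\theta(t_1)$ stays positive. Thus (11) cannot fail before (18) does.

*Step 4: closing the estimate.* We show that (19), which also holds at $t_1$, implies (18) with room to spare.

We have $w\le C_1\delta\zeta^{1/q}$, and
$$\zeta\sqrt{\nu\log n}=\sqrt{\zeta\delta^{q-2}\log n}\to0.$$
Hence $\sqrt{n\log n}\,w^q\to0$, and (19) gives
$$E\lesssim(\theta+\delta)^{q-1}s^{q-1}\big(1+\sqrt{\nu\log n}\;s^q\big).$$
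If $s\le1/\log n$, the last factor is at most $2$, and $(\theta+\delta)^{q-1}\lesssim(\sqrt{\theta_0}+\delta)(\theta^{3/2}+\delta)$. If $s>1/\log n$, then $\theta=O(\delta\log n)$ and $E=o(\delta s^{q-1})$. In either case
$$E\le\tfrac14(\theta^{3/2}+\delta)s^{q-1}.$$
While $s\le1/2$ we have $\mu s\ge p\ge\frac78s^{q-1}$. So (18) holds in this range for any bounded $\zeta$.

Now let $s>1/2$ and $\zeta\le c\le C_1^{-q}$. Then $\theta\lesssim\delta$, so
$$E\lesssim\delta^{q-1}(1+\sqrt{\nu\log n})=\delta\nu\,(\zeta+o(1)).$$
On the other hand, $\mu s\ge\lambda s^2\gtrsim\nu$. For small $c$, (18) again holds with room to spare. Thus (19) holds for all time, and $\sigma_2(X)\le\|X^\circ\|\lesssim\delta^q$. This proves (a).

*Step 5: part (b).* Suppose $s$ never reaches $1/2$. Then (19) holds for all time, and
$$\dot s\ge\tfrac12s^{q-1}-\lambda s,\qquad\lambda\lesssim n(\theta+\delta)^{2q}s^{2q-2}.$$
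If $\int s^{q-2}dt$ were finite, $\int\lambda\,dt$ would be finite too. Then $s$ would be bounded below, which is inconsistent. Hence $\int\mu\,dt=\infty$ and $\theta\to0$. Eventually $\lambda\lesssim\nu s^{2q-2}$, so $\dot s\ge s^{q-1}/4$. This is a contradiction.

When $s$ first reaches $1/2$, we have $\|X^\circ\|_F^2=O(\nu)=o(1)$. At that time
$$\mathcal L-\tfrac12\|M\|_F^2=-S+S^2/2+O(\eta)+o(1)<0.\qquad∎$$

### A.5 SECOND-ORDER POINTS ABOVE THE THRESHOLD

**Lemma 4 (No trap).** For $q\ge2$ and $\tau>0$ there is $\zeta_1$ such that the following holds with high probability when $\zeta_1\le\zeta=O(1)$. Every stationary point with positive semidefinite Hessian and common latent norm $\rho>0$ has loss below $\tau$.

*Proof.* Fix a small $\eta$ and put $r=\lfloor\eta d/n\rfloor$. Then $r\to\infty$ and $r=o(n)$. Let $X^\circ=QX$ be $X$ with its top $r$ singular components removed, and put $\bar X=X-X^\circ$. Thus $R=M-\bar X$.

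By (6) and Weyl's inequalities, a product $Z$ of $j\ge1$ consecutive factors has $\sigma_{r+1}(Z)\le C_\eta(\delta\rho)^j$. Its top $r$ components have Frobenius norm $O(\rho^j)$.

Stationarity in the radial direction gives $\langle M-X,X\rangle=0$. Hence $\|X\|_F\le\|M\|_F$ and $\|R\|_F\lesssim1$.

*Step 1: $\rho$ is bounded.* Put $\lambda=\|X^\circ\|_F^2/\rho^2\ge\nu\rho^{2q-2}/2$. Splitting $W_{<\ell}$ and $W_{>\ell}$ at rank $r$ gives
$$\|Y_\ell^\circ\|_F\le C_\eta\rho^{2q-1}(\sqrt n\,\delta^{2q-1}+\delta^q)\le C_\eta\lambda\rho\,(\sqrt d/n+\zeta\delta^2).$$
The last factor is polynomially small. With $Z_\ell=Y_\ell/\lambda$, equation (8) therefore gives $z_\ell=A_\ell^\top Z_\ell+o(\rho)$. By Lemma 1(a), $\|Z_\ell\|_F=\rho(1+O(\sqrt\eta))$ and
$$|\langle Y,W_\ell-Z_\ell\rangle|\lesssim\sqrt\eta\,\rho\|Y\|_F\qquad\text{whenever }\operatorname{rank}Y\le2r.\tag{20}$$
In particular $\|W_\ell-Z_\ell\|\lesssim\sqrt\eta\rho$. Then (9) gives $\Delta\lesssim\sqrt\eta\rho^2$.

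Let $\Pi$ project off the column space of $M$. Then
$$\langle\Pi Z_1,W_1\rangle=-\|\Pi\bar X\|_F^2/\lambda\le0.$$
Taking $Y=\Pi Z_1$ in (20) gives $\|\Pi Z_1\|_F\lesssim\sqrt\eta\rho$. So $Z_1$ is close to a matrix of rank at most $k$, and $\|W_1\|\gtrsim\rho$. By (5), $\|X\|\gtrsim\rho^q$ for small $\eta$. Therefore $\rho\lesssim1$, with a constant independent of $\eta$ and $\zeta$.

*Step 2: a test direction.* Let $P$ project off the top $r$ left singular vectors of $W_{>1}$. Let $P'$ project off the top $r$ right singular vectors of $W_{<q}$. Put $B=PW_2\cdots W_{q-1}P'$, which means $PP'$ when $q=2$.

Let $\beta=\|B\|$, with left and right singular vectors $h,h'$. By (7),
$$\beta\ge\sigma_{2r+1}(W_2\cdots W_{q-1})\ge\tfrac12(\delta\rho)^{q-2}.$$
Let $a,a'$ be the top left and right singular vectors of $R$.

The space $\mathcal T=\{Y:YP=0\}$ consists of matrices of rank at most $r$ and is orthogonal to $ah^\top$. Let $\xi_1$ be the projection of $A_1^\top(ah^\top)$ onto $(A_1^\top\mathcal T)^\perp$. By Lemma 1(a), this projection changes the vector by $O(\sqrt\eta)$. So $\Xi_1=A_1\xi_1$ satisfies
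$$\Xi_1=\Xi_1P,\quad\|\Xi_1\|\lesssim1,\quad\|\Xi_1\|_F^2\lesssim n\delta^2,\quad|\langle Y,\Xi_1-ah^\top\rangle|\lesssim\sqrt\eta\|Y\|_F,$$
the last for all $Y$ of rank at most $2r$. In the same way, construct $\Xi_q=A_q\xi_q=P'\Xi_q$ from $h'a'^\top$.

The second derivative of the loss in the direction $(\xi_1,0,\dots,0,\xi_q)$ is
$$\|\Xi_1W_{>1}+W_{<q}\Xi_q\|_F^2+2\langle X^\circ,\Xi_1B\Xi_q\rangle-2\langle R,\Xi_1B\Xi_q\rangle.$$
The first term is at most $C_\eta n\delta^2(\delta\rho)^{2q-2}\le C_\eta\beta/\zeta$. The second is at most $C_\eta(\delta\rho)^q\beta\,n\delta^2\le C_\eta\beta/\zeta$.

In the third term, replace $\Xi_1$ by $ah^\top$ and then $\Xi_q$ by $h'a'^\top$. Each replacement costs $O(\sqrt\eta\beta)$, so
$$\langle R,\Xi_1B\Xi_q\rangle=\beta\big(\|R\|+O(\sqrt\eta)\big).$$
Since the second derivative is nonnegative, $\|R\|\le C\sqrt\eta+C_\eta/\zeta$. Finally,
$$2\mathcal L=\langle M-X,M\rangle\le k(\|R\|+\|X^\circ\|),$$
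and $\|X^\circ\|=o(1)$. Choose $\eta$ small and then $\zeta_1$ large. ∎

### A.6 PROOF OF THEOREM 2

(a) Choose $\nu_0$ with $\Phi(\nu_0)>\tau_1$. If $\nu\ge\nu_0$, Theorem 1 and nesting show that the whole chart has loss above $\tau_1$. Otherwise Lemma 3(a) applies, and Mirsky's inequality gives $\mathcal L\ge\tau_1-o(1)$ after $t_1$. The loss is nonincreasing, so the bound holds at all times. For $q=2$, the lower bound on $d_{\rm tr}$ is Theorem 1.

(b) A bounded trajectory of an analytic gradient flow converges to a stationary point (Łojasiewicz, 1984). We show that, with high probability, the limit satisfies the hypotheses of Lemma 4.

Condition on the chart. The flow preserves the manifold $\mathcal C=\{|z_1|=\dots=|z_q|>0\}$. We use a standard consequence of the centre-stable manifold theorem (see Lee et al., 2019). The points attracted to stationary points with at least $j$ negative Hessian eigenvalues lie in a countable union of submanifolds of codimension at least $j$.

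The rescalings $z_\ell\mapsto c_\ell z_\ell$ with $\prod_\ell c_\ell=1$ preserve the loss. At a stationary point of $\mathcal C$, their tangent directions lie in the kernel of the Hessian and complement the tangent space of $\mathcal C$. A negative direction therefore gives a negative direction tangent to $\mathcal C$. So the points of $\mathcal C$ attracted to such stationary points form a flow-invariant null set.

On the initial slice $\rho=\varepsilon$ we have $\rho\dot\rho=\langle M-X,X\rangle$. This analytic function is not identically zero, as replacing $z_1$ by $-z_1$ shows. The flow is thus transverse to the slice almost everywhere. Hence the null set meets the slice in a null set.

It remains to exclude the origin as a limit. For $q\ge3$ we have $\nu=\delta^{q-2}/\zeta\to0$, and Lemma 3(b) excludes it. For $q=2$, the Hessian at the origin has zero diagonal blocks and off-diagonal block $K_{ij}=-\langle M,(A_1e_i)(A_2e_j)\rangle$. Almost surely $K$ has rank at least two, so the Hessian has at least two negative eigenvalues. The set attracted to the origin has codimension at least two in $\mathbb R^{2d}$ and is again null in $\mathcal C$.

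Lemma 4 now gives (b). The same argument shows that the limit in (a) is a nonzero stationary point with positive semidefinite Hessian whenever $\nu\to0$. ∎

### A.7 PROOF OF THEOREM 3 AND COROLLARY 2

The notation here is that of Section 3.4, and constants may depend on $F$ and $D$. Write the chart as $w=Gz$, $v=Bz$. Put $A=DG$, $y=Az$ and $\kappa=d^{-\alpha}$, and let $z_0$ be the initial latent vector. The symbols $O_P$ and $o_P$ denote bounds in probability.

**The chart.** Let $\mathbf Az=(Az,Bz)$. Since $\sum_iD_i^2<\infty$, second moments give $\mathbf A\mathbf A^\top\to\operatorname{diag}(D^2,I)$ in norm and $\mathbf Az_0\to0$, both in probability. The latent flow satisfies $(\dot y,\dot v)=-\mathbf A\mathbf A^\top\nabla F$. It therefore tracks the weight-space flow on bounded time intervals. The first $2d$ rows of $G$ give $A^\top A\succeq c\kappa I$ with high probability.

We split the spectrum as in Halko et al. (2011). For $j\le d/2$, let $G_j$ be the first $j$ rows of $G$, and let $\Pi_j$ project onto its kernel. Put
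$$z^{(j)}=\Pi_jz_0+G_j^+(w_\star)_{\le j}.$$
This vector has norm $O_P(1)$, reproduces the first $j$ coordinates of $w_\star$, and is independent of the other rows. A second-moment computation and the standard norm bound for Gaussian matrices give
$$|Az^{(j)}-y_\star|^2+\|A\Pi_j\|^2=O_P\Big(j^{-\alpha}+\frac1d\sum_{i>j}D_i^2\Big)=O_P(j^{-\alpha}).\tag{21}$$

**The trunk alone.** Let $\bar z$ be the gradient flow of $f(z)=F(Az,0)$ from $z_0$. It is independent of $B$. Choose a ball $\mathcal B$ around $y_\star$ on which $F(\cdot,0)$ is strongly convex. At a large fixed time $t_0$, the point $A\bar z$ is close to $y_\star$. The decrease of $f$ then keeps it in the concentric ball of half the radius.

On the convex set $A^{-1}\mathcal B$, the function $f$ is $c\kappa$-strongly convex and at least $L_\star$. So $\bar z$ converges to its minimizer $z_\star$ there. Strong convexity and (21) with $j=\lfloor d/2\rfloor$ give $|z_\star|=O_P(1)$. Hence $\sup_t|\bar z|=O_P(1)$.

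After $t_0$, convexity bounds the speed of $\bar z$ by $|\bar z(t_0)-z_\star|/(t-t_0)$. The speed also decays exponentially at rate $c\kappa$. The trajectory therefore has length $O_P(\log d)$. Taking the expectation over $B$ of the length of its image gives
$$\sup_t|B\bar z(t)|=O_P(d^{-1/2}\log d).\tag{22}$$

Put $e=z-\bar z$. By (H1),
$$\dot e=-(\nabla f(z)-\nabla f(\bar z))-B^\top\nabla_vF(y,v)+A^\top O(|v|^q),\qquad|\nabla_vF|\lesssim|v|^{q-1}.\tag{23}$$

**Part (a).** Put $a=d^{-1/2}\log^2d$, and work while $|v|\le a$. Grönwall's inequality gives $|e|\lesssim a^{q-1}$ up to $t_0$. Afterwards, while $y\in\mathcal B$,
$$\tfrac d{dt}|e|\le-c\kappa|e|+Ca^{q-1}.$$
Thus $|e|\lesssim a^{q-1}/\kappa$. This is $o(d^{-1/2})$, because $q>2+2\alpha$. Hence $y$ stays in $\mathcal B$, and (22) gives $|v|\le a/2$ with high probability. The estimates therefore hold for all time, and $\mathcal L\ge L_\star-Ca^q$.

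**Part (b).** Let $t_d=d^{(q-2)/2}$. Since $q<2+2\alpha$, we can choose $j=o(d)$ with $t_dj^{-\alpha}\to0$.

*Step 1: the seed.* Let $w(t)$ be the flow in (H2). For fixed $t$,
$$\bar z(t)=z_0+G^\top w(t)+o_P(1),\qquad z^{(j)}=z_0+G^\top w_\star+o_P(1).$$
These two points are arbitrarily close when $t$ is large. After $t_0$, convexity and (21) give
$$\tfrac d{dt}|\bar z-z^{(j)}|^2+2(f(\bar z)-L_\star)\le2(f(z^{(j)})-L_\star)=O_P(j^{-\alpha}).$$
Integrate from a large fixed time. For every fixed $s>0$, both $|\bar z(st_d)-z^{(j)}|$ and $t_d(f(\bar z(st_d))-L_\star)$ tend to zero in probability. By Cauchy–Schwarz, the length of $\bar z$ over any window $[st_d,s't_d]$ is then $o_P(1)$.

Put $\xi=\sqrt d\,Bz^{(j)}$. Given $G$, it is an isotropic Gaussian vector with variance $|z_0|^2+|w_\star|^2+o_P(1)$. By the independence of $B$, the difference $\sqrt d\,B\bar z(st_d)-\xi$ tends to zero locally uniformly in $s>0$. Its variance is bounded, so it also tends to zero in $L^q(0,K)$ for every $K$.

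*Step 2: a reduced equation.* Work while $t=O(t_d)$ and $|v|\le\rho_0$, for a small constant $\rho_0$. The decrease of the loss keeps $y$ in $\mathcal B$ after $t_0$. At times tending to infinity with $d$, it also gives
$$\mathcal L\le L_\star+o_P(1),\qquad|y-y_\star|^2\lesssim|v|^q+o_P(1).$$

Put $J(t)=\int_0^t|v|^{q-1}$. Pairing (23) with $e$ gives $|e|\lesssim J$ and $\int_0^t|Ae|^2\lesssim J^2$. Here we use Grönwall's inequality before $t_0$ and strong convexity of $F(\cdot,0)$ afterwards. Hence
$$\int_0^t|\Pi_j(\nabla f(z)-\nabla f(\bar z))|\lesssim\|A\Pi_j\|\sqrt t\,J=o_P(1)J.$$
Since $j=o(d)$, we also have $\|B(I-\Pi_j)\|=o_P(1)$. Apply $B\Pi_j$ to (23) and integrate:
$$v(t)=B\bar z(t)-\int_0^t\nabla_vF(y,v)+o_P(1)J(t).\tag{24}$$
Moreover,
$$-\nabla_vF=\nabla T(v)+O\big((|y-y_\star|+|v|)|v|^{q-1}\big).$$
By Step 1 and Grönwall's inequality, $\sqrt d\,v(st_d)$ tracks the solution of $\psi'=\nabla T(\psi)$, $\psi(0)=\xi$, on compact intervals of positive times where that solution exists.

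*Step 3: almost every seed blows up.* By (H3), $T$ is harmonic, so its gradient flow preserves volume. By Poincaré recurrence, almost every point with a bounded forward orbit is recurrent. But $T$ increases strictly along orbits outside the null set $\{\nabla T=0\}$. So almost every orbit is unbounded.

Since $(|\psi|^2)'=2qT(\psi)$, an unbounded orbit has $T(\psi)>0$ at some time. Its direction follows the gradient ascent of $T$ on the sphere, in the time $\int|\psi|^{q-2}$, which diverges. Hence $T(\psi)/|\psi|^q$ increases to a positive critical value of $T$ on the sphere. There are finitely many such values, because $T$ is a polynomial. Let $2\gamma$ be the smallest.

With high probability, then, $v$ enters the cone $\Gamma=\{T(v)\ge\gamma|v|^q\}$ at a time of order $t_d$, with norm of order $d^{-1/2}$.

*Step 4: growth to constant size.* From any unit vector in $\Gamma$, the exact flow reaches norm $2$ within a bounded time. It arrives at a point uniformly inside $\Gamma$, by compactness and because $\gamma$ is a regular value.

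Apply this at scale $R\le\rho_0/4$, using homogeneity and (24). The relative error is $O(\rho_0)+o_P(1)$. So for small $\rho_0$, a point of $\Gamma$ with norm $R$ is followed, within time $O(R^{2-q})$, by a point of $\Gamma$ with norm between $3R/2$ and $3R$. During this stage $J$ increases by $O(R)$. The durations and the increments of $J$ sum geometrically. Thus the total time remains $O(t_d)$, and the error bound in (24) persists.

The last stage moves $v$ by order $\rho_0$ in time $O(\rho_0^{2-q})$. Since $\dot{\mathcal L}=-|\dot z|^2\le-|\dot v|^2/4$, the loss falls by at least $c\rho_0^q$ from a value at most $L_\star+o_P(1)$. This proves (b).

**Corollary 2.** Choose finitely supported weights $(w,v)$ with loss below $\tau$, and put $z=G^\top w+B^\top v$. Then $\mathbf Az\to(Dw,v)$ in probability. So all sufficiently large charts contain a solution, and part (a) shows that training fails.

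Example (4) has $q=5$, $\alpha=5/4$ and $L_\star=1/2$. Fix $d_1$ such that, for $d_1\le d\le P/2$, its loss stays above $1/4$ with probability at least $0.99$. For $d<d_1$, the least value over the chart of the first $d_1$ squares in (4) is almost surely positive, and its law does not depend on $P$. A small enough $\tau$ excludes these dimensions too. Hence $d_{\rm tr}>P/2$.

From $v=(\frac12,\dots,\frac12)$, the weight-space flow reaches loss below $\tau$ in bounded time. The latent flow tracks it once $d$ exceeds a constant independent of $P$. ∎
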